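\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\dv}{div}

\title[Tracking Cauchy data for Bernoulli free boundary problems]{On the sharp integrability threshold of tracking Cauchy data for Bernoulli free boundary problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines the exponents $p$ for which the exterior Bernoulli problem can be solved by making the Dirichlet misfit small in $W^{1,p}$ and the Neumann misfit small in $L^p$. Data and domains are smooth, but the trial domains obey no uniform regularity bound, and the state need not satisfy either free boundary condition exactly. In dimension $n\geq3$, the smooth uniform limits of domains whose misfit tends to zero are exactly the solutions if $p\geq2$, and exactly the subsolutions if $1\leq p<2$. For Jordan curves in the plane they are the solutions for every $p>1$. The threshold comes from a theorem of independent interest: for $n\geq3$, the boundary $L^p$ norm of a harmonic gradient controls its interior values, with a constant depending only on the distance to the boundary, if and only if $p\in\{1,2,\infty\}$. For $p=2$, under the usual curvature condition, we also bound the distance and the tilt of the free boundary by the misfit, uniformly over all smooth boundaries in a fixed tube around the solution.
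\end{abstract}
\maketitle

\section{Introduction}

Let $K\subset\R^n$, $n\geq2$, be a smooth compact body with boundary $\Sigma$, and let $f\geq0$, $g>0$, $h>0$ be smooth. The exterior Bernoulli problem asks for a domain $\Omega$, bounded by $\Sigma$ and by an outer free boundary $\Gamma$, in which the system
\begin{equation*}
(\mathbf P)\quad
\begin{cases}
-\Delta u=f&\text{in }\Omega,\\
u=0,\quad -\partial_\n u=g&\text{on }\Gamma,\\
u=h&\text{on }\Sigma
\end{cases}
\end{equation*}
is solvable. Here $\n$ is the outer unit normal. Shape optimization methods look for $\Gamma$ by minimizing a norm of the misfit in the two conditions on $\Gamma$. The basic question is for which norms a small misfit forces the domain to be near a solution.

On a trial domain, let $v$ and $u_N$ be the states that satisfy the Dirichlet and the Neumann condition on $\Gamma$, respectively. Eppler and Harbrecht proved in \cite{EH1}, under a curvature condition, that
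\[
J_1(\Omega)=\frac12\int_\Gamma(\partial_\n v+g)^2\,d\sigma
\]
has an $H^1$-coercive shape Hessian at a solution. They showed in \cite{EH2,EH3} that this coercivity is lost for $\|u_N\|^2_{L^2(\Gamma)}$ and for the Kohn--Vogelius functional. Gong and Liu \cite{GL} argued that the data should be measured half an order above the energy norm. For Dirichlet data this suggests
\[
\widehat J(\Omega)=\frac12\int_\Gamma\big(u_N^2+|\nabla_\Gamma u_N|^2\big)\,d\sigma .
\]
They left the Hessian of $\widehat J$ aside and proved coercivity for $J=\frac12\|\partial_\n w\|_{L^2(\Gamma)}^2$, where $w$ is harmonic, equals $u_N$ on $\Gamma$ and vanishes on $\Sigma$. They also showed that $J$ and $\widehat J$ are comparable, by estimates whose constants depend on the domain. (Since $w=u_N-v$, one has in fact $J=J_1$.)

These results concern perturbations that are small in a space such as $C^{3,\alpha}$. The functionals do not control such a norm, so the Hessian does not tell us where minimizing sequences go. In this paper we study these sequences for
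\begin{equation}\label{Jp}
\J_p(\Omega,u)=\int_\Gamma\big(|u|^p+|\nabla u+g\n|^p\big)\,d\sigma,\qquad 1\leq p<\infty,
\end{equation}
subject to
\begin{equation}\label{state}
-\Delta u=f\quad\text{in }\Omega,\qquad u=h\quad\text{on }\Sigma .
\end{equation}
Since $|\nabla u+g\n|^2=|\nabla_\Gamma u|^2+(\partial_\n u+g)^2$, this functional tracks the Cauchy data in $W^{1,p}(\Gamma)\times L^p(\Gamma)$. We have $\J_2(\Omega,v)=2J_1(\Omega)$ and $\J_2(\Omega,u_N)=2\widehat J(\Omega)$. No condition on $\Gamma$ is built into \eqref{state}, so Robin states and least squares solvers are covered as well. For Dirichlet or Neumann tracking, this freedom means that the other boundary condition has to hold only in the limit, as in the notion of well-posedness of Levitin and Polyak \cite{LP}.

On a fixed smooth domain, elliptic theory does not distinguish between the exponents $1<p<\infty$. We find that the free boundary problem does. Our results are the following; all domains are smooth, with $\Sigma$ and $\Gamma$ connected.

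\begin{itemize}
\item \emph{The threshold} (Theorem \ref{thm:limits}). Let $n\geq3$. If $p\geq2$, a domain is a uniform limit of domains with $\J_p\to0$ if and only if it solves $(\mathbf P)$. If $1\leq p<2$, it is such a limit if and only if it is a subsolution, that is, $-\partial_\n v\geq g$ on $\Gamma$. For $n=2$ the first alternative holds when $p>1$ and the second when $p=1$.

\item \emph{Three exceptional exponents} (Theorem \ref{thm:gradient}). Let $n\geq3$ and $0<p\leq\infty$. The estimate
\begin{equation}\label{universal}
|\nabla u(0)|\leq C(n,p)\,\|\nabla u\|_{L^p(\partial D)}
\end{equation}
holds for all bounded smooth domains $D$ containing the unit ball and all $u$ harmonic near $\overline D$ if and only if $p\in\{1,2,\infty\}$.

\item \emph{Coercivity at the threshold} (Theorem \ref{thm:coercive}). Let $\Gamma^*$ be the free boundary of a solution satisfying the curvature condition of \cite{EH1,GL}, and let $d$ be the signed distance to it. Then
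\[
\int_\Gamma\big(d^2+|\n-\nabla d|^2\big)\,d\sigma\leq C\,\J_2(\Omega,u)
\]
for all $\Gamma$ in a fixed tube around $\Gamma^*$ and all smooth solutions of \eqref{state}. This includes $\widehat J$, and $C$ does not depend on the regularity of $\Gamma$. For $n\geq3$, the problem \eqref{Jp}--\eqref{state} is well-posed in this tube exactly when $p\geq2$ (Corollary \ref{cor:wp}).
\end{itemize}

The closest earlier work on \eqref{universal} is that of Wolff \cite{W}. On a fixed half-space, he and Aleksandrov and Kargaev \cite{AK} constructed harmonic gradients with anomalously small boundary $L^p$ norms for small $p$; see also \cite{BW}. On a fixed domain the interior estimate can fail only for $p<(n-2)/(n-1)$, because all other positive powers of $|\nabla u|$ are subharmonic \cite{SW}. Wolff also found that in space a small corrugation of the boundary changes the entropy of the Poisson kernel at third order, with either sign, and he iterated this to build snowflake domains; see also \cite{LVV}. Our Lemma \ref{lem:hex}(2) is a periodic form of that computation. To reach every $p\neq1,2$ we corrugate the boundary by a different amount than the level sets of $u$, and then control the resulting angle between $\nabla u$ and $\n$. The planar case $p=1$ is in the spirit of the example of Keldysh and Lavrentiev \cite{KL}. On the positive side, we pass to the limit in the inner variation identity, as Kriventsov and Weiss \cite{KW} do for exact solutions with a uniform Lipschitz bound.

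Section 2 fixes the setting and defines a relaxation of boundary integrands. In Section 3 we show that this relaxation can be realized by actual domains, and we find where it vanishes. Section 4 contains the results on $(\mathbf P)$. In Section 5 we discuss weaker norms and the scope of the results.

\section{Preliminaries}

\subsection{Admissible pairs}
Smooth means $C^\infty$. The set $K$ is the closure of a bounded smooth domain with connected boundary $\Sigma$, and $f,g$ are defined on all of $\R^n$. We write $|\Gamma|$ for the area of $\Gamma$, and
\[
\nu=-\n,\qquad \rr=\nabla u+g\n\quad\text{on }\Gamma .
\]

\begin{Definition}
An admissible domain is a set $\Omega=D\setminus K$, where $D\supset K$ is a bounded smooth domain with connected boundary $\Gamma$. An admissible pair $(\Omega,u)$ consists of such a domain and a solution $u\in C^\infty(\overline\Omega)$ of \eqref{state}. We write $\Omega_k\to\Omega$ if $\Omega_k=\Psi_k(\Omega)$, where the $\Psi_k$ are smooth diffeomorphisms of $\R^n$ that equal the identity near $K$ and converge uniformly to the identity.
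\end{Definition}

If $\Omega_k\to\Omega$, then $\Gamma_k$ and $\Omega_k\triangle\Omega$ lie in shrinking neighborhoods of $\Gamma$. We denote by $v$ the solution of \eqref{state} that vanishes on $\Gamma$, and put $a=-\partial_\n v$ on $\Gamma$. Thus $\Omega$ is a solution if $a=g$ and a subsolution if $a\geq g$.

Let $T(F)=|F|^2I-2F\otimes F$ for $F\in\R^n$. We shall use the Rellich identity
\begin{equation}\label{rellich}
\int_{\partial G}X\cdot T(\nabla u)\n\,d\sigma=\int_G\big(T(\nabla u):DX-2\Delta u\;X\cdot\nabla u\big).
\end{equation}
It holds for a bounded smooth open set $G$, for $u\in C^2(\overline G)$ and for a Lipschitz field $X$, because $\dv T(\nabla u)=-2\Delta u\,\nabla u$.

\begin{Lemma}\label{lem:area}
Let $\Omega_0$ be admissible and $\mathcal N\subset\Omega_0$ compact. Let $(\Omega,u)$ be an admissible pair with $\Gamma\subset\mathcal N$. If $\psi\in C^\infty(\overline\Omega_0)$ is harmonic and vanishes on $\Sigma$, then
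\begin{equation}\label{green}
\int_\Gamma g\psi\,d\sigma=\int_\Omega f\psi-\int_\Sigma h\,\partial_\n\psi\,d\sigma+\int_\Gamma(\psi\,\rr\cdot\n-u\,\partial_\n\psi)\,d\sigma .
\end{equation}
Moreover, $|\Gamma|\leq C(1+\J_p(\Omega,u))$, where $C$ does not depend on the pair.
\end{Lemma}
\begin{proof}
We have $\Omega\subset\Omega_0$, and \eqref{green} is Green's formula. Take $\psi=1$ on the outer boundary of $\Omega_0$. Then $\psi\geq c>0$ on $\mathcal N$, so $|\Gamma|\leq C+C\int_\Gamma(|\rr|+|u|)\,d\sigma$. Now use $s\leq\kappa+\kappa^{1-p}s^p$ with a small $\kappa>0$.
\end{proof}

\subsection{Cells and relaxed integrands}
We write points as $z=(x,y)\in\R^{n-1}\times\R$. A \emph{cell} consists of a smooth function $Y(x)$ and a real harmonic function given by a finite sum
\begin{equation}\label{V}
V(x,y)=\sum_{\xi\neq0}c_\xi\, e^{i\xi\cdot x-|\xi|y},
\end{equation}
both periodic in $x$ with respect to some lattice. Let $S$ be the graph of $Y$ and $\nu_S$ its upward unit normal. We denote the mean over a period by $\langle\cdot\rangle$, and for a function $G$ on $S$ we put
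\[
[G]_S=\big\langle G(x,Y(x))\sqrt{1+|\nabla Y(x)|^2}\big\rangle .
\]

\begin{Definition}
An integrand is an upper semicontinuous function $\Phi:\R^n\times\mathbb S^{n-1}\to[0,\infty)$. We set
\[
\RR\Phi(F,\nu)=\inf\,[\Phi(F+O\nabla V,O\nu_S)]_S,
\]
where the infimum is over all cells and all orthogonal matrices $O$ with $Oe_n=\nu$. An integrand $W$ is relaxed if $\RR W=W$.
\end{Definition}

The cell $Y=V=0$ shows that $\RR\Phi\leq\Phi$, so the decreasing limit $\Phi^\flat=\lim_k\RR^k\Phi$ exists. This iteration imitates the lamination procedure of Kohn and Strang \cite{KS}. If $\Phi$ also depends on the point $z$, we treat $z$ as a parameter.

\begin{Lemma}\label{lem:R}
\begin{itemize}
\item[(1)] $\RR\Phi$ and $\Phi^\flat$ are upper semicontinuous. They are so jointly in $(z,F,\nu)$ if $\Phi$ is.
\item[(2)] $\RR$ preserves order. It commutes with multiplication by positive constants, with the substitutions $(F,\nu)\mapsto(LOF,O\nu)$ for $L>0$ and $O$ orthogonal, and with decreasing limits. In particular, $\Phi^\flat$ is relaxed.
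\item[(3)] If $W$ is relaxed and $U=F\cdot z+V$, then
\begin{equation}\label{submean}
W(F,e_n)\leq[W(\nabla U,\nu_S)]_S .
\end{equation}
This remains true if \eqref{V} is an infinite series whose gradient converges uniformly on $S$.
\end{itemize}
\end{Lemma}
\begin{proof}
Integrands are locally bounded, so Fatou's lemma applies to upper limits. Let $(z_j,F_j,\nu_j)\to(z,F,\nu)$, fix a cell and $O$, and choose orthogonal $O_j\to O$ with $O_je_n=\nu_j$. The upper limit of the corresponding cell averages is at most the cell average at $(z,F,\nu)$. This gives (1), since decreasing limits preserve upper semicontinuity. The assertion on limits in (2) follows by monotone convergence and an exchange of two infima; the other assertions follow from the definition. For (3), apply the definition to the partial sums and use Fatou's lemma again.
\end{proof}

\section{Relaxation of boundary functionals}

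\subsection{Several lemmas}
We call an admissible pair \emph{extendable} if $u$ extends to a solution of $-\Delta u=f$ in a neighborhood of $\Gamma$. In the first lemma we also allow $K=\emptyset$, with $\Omega=D$ any bounded smooth domain.

\begin{Lemma}\label{lem:realize}
Let $(\Omega,u)$ be extendable, let $\Phi(z,F,\nu)\geq0$ be finite and upper semicontinuous, and let $\varepsilon>0$. There are a diffeomorphism $\Psi$, equal to the identity near $K$, and an extendable pair $(\Omega',u')$ with $\Omega'=\Psi(\Omega)$, such that $|\Psi-\mathrm{id}|<\varepsilon$, $|u'-u|<\varepsilon$ on $\overline{\Omega'}$, and
\[
\int_{\Gamma'}\Phi(z,\nabla u',\nu)\,d\sigma<\int_\Gamma\Phi^\flat(z,\nabla u,\nu)\,d\sigma+\varepsilon .
\]
\end{Lemma}
\begin{proof}
It suffices to prove this with $\RR\Phi$ in place of $\Phi^\flat$. Indeed, $\int_\Gamma\RR^k\Phi\,d\sigma$ decreases to $\int_\Gamma\Phi^\flat d\sigma$, and the weaker statement can be applied to $\RR^{k-1}\Phi,\dots,\RR\Phi,\Phi$ in turn, with small tolerances. All perturbations below stay in the region to which $u$ extends. Let $M$ bound $\Phi(z,\nabla u(z),\nu)$ for $z$ near $\Gamma$ and all $\nu$, and fix a small $\kappa>0$.

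\emph{Step 1: flattening.} By Vitali's theorem, all of $\Gamma$ except for area $\kappa$ is covered by finitely many disjoint closed balls centered on $\Gamma$, of radii $r_j\leq r$. In each ball $\Gamma$ is the graph of a function $\gamma$ over the tangent plane, with $|\gamma|\leq Cr_j^2$ and $|\nabla\gamma|\leq Cr_j$. Replace $\gamma$ by $(1-\chi_0(x/r_j))\gamma$, where $\chi_0$ is a cutoff supported in $\{|x|<1\}$ and equal to $1$ for $|x|\leq1-\kappa$. As $r\to0$ this change is induced by diffeomorphisms tending to the identity in $C^1$. By upper semicontinuity, it raises $\int_\Gamma\RR\Phi\,d\sigma$ by less than $\kappa$ when $r$ is small. We may therefore assume that $\Gamma$ consists of finitely many open flat discs and a remainder of area at most $C\kappa$, with $C$ independent of $\kappa$.

\emph{Step 2: choice of cells.} Choose $\psi\in C(\Gamma)$ with
\[
\psi>\RR\Phi(z,\nabla u,\nu),\qquad \int_\Gamma\psi\,d\sigma<\int_\Gamma\RR\Phi\,d\sigma+\kappa .
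\]
For each point $z_0$ of the flat part there are a cell and a matrix $O$ such that
\begin{equation}\label{choice}
[\Phi(z,\nabla u(z)+O\nabla V,O\nu_S)]_S<\psi(z)
\end{equation}
at $z=z_0$; here $z$ is held fixed in the average. By upper semicontinuity \eqref{choice} persists for $z\in\Gamma$ near $z_0$. A second use of Vitali's theorem gives finitely many disjoint closed discs $P_j$ in the flat part, covering it except for area $\kappa$, such that \eqref{choice} holds throughout each $P_j$ with a single cell. Let $0\leq\chi_j\leq1$ be a smooth cutoff supported in the interior of $P_j$ and equal to $1$ on a slightly smaller disc $P_j'$.

\emph{Step 3: harmonic correctors.} Fix $j$ and drop it from the notation. In the coordinates given by $O$, the disc $P$ lies in $\{y=0\}$, and near $P$ the domain is $\{y>0\}$. For small $\tau>0$ replace $P$ by the graph
\[
y=\tau\chi(x)Y(x/\tau).
\]
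A vertical displacement, multiplied by a fixed cutoff in $y$, realizes this change by a diffeomorphism that moves points by $O(\tau)$.

Fix $m>\max|Y|$. On $\{y>-m\tau\}$ let $V_\tau$ be the Poisson integral of $\tau\chi(x)V(x/\tau,-m)$, and extend it by odd reflection. Then $|V_\tau|\leq C\tau$, and $V_\tau$ is harmonic outside $\operatorname{supp}\chi\times\{-m\tau\}$. This compact set does not meet the closure of the new domain. Write $\chi(x)=\int\widehat\chi(k)e^{ik\cdot x}dk$ and $s=y/\tau+m$. For $s>0$ we have
\[
\nabla V_\tau=\sum_\xi c_\xi e^{m|\xi|}e^{i\xi\cdot x/\tau}\int\widehat\chi(k)e^{ik\cdot x}\,\Xi_s(\xi+\tau k)\,dk,\qquad \Xi_s(\eta)=(i\eta,-|\eta|)e^{-s|\eta|}.
\]
The maps $\Xi_s$ are Lipschitz uniformly in $s\geq0$. Therefore
\begin{equation}\label{corrector}
\nabla V_\tau(x,y)=\chi(x)(\nabla V)(x/\tau,y/\tau)+O(\tau)\qquad\text{for }y>-m\tau .
\end{equation}
At any fixed positive distance from $\operatorname{supp}\chi\times\{0\}$, interior estimates give $\nabla V_\tau=O(\tau)$.

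We make this change on all the discs and add all the correctors to $u$. If $K\neq\emptyset$, we then subtract the harmonic function in $B\setminus K$ that equals the sum of the correctors on $\Sigma$ and vanishes on $\partial B$, where $B$ is a large fixed ball. This function is $O(\tau)$, and so is its gradient near $\Gamma$. We obtain an extendable pair $(\Omega',u')$ with $u'-u=O(\tau)$.

\emph{Step 4: the limit $\tau\to0$.} The upper limit of the integral of $\Phi$ over the unchanged part of $\Gamma$ is at most $CM\kappa$. Over $P_j\setminus P_j'$, the slope of $\Gamma'$ and $|\nabla u'|$ are bounded for small $\tau$ by constants that do not depend on $\chi_j$. These rings thus contribute less than $\kappa$ if they were chosen thin enough. Over $P_j'$ we use \eqref{corrector}. For continuous $\Phi$, periodic averaging shows that the integral converges to the integral over $P'_j$ of the left side of \eqref{choice}. For upper semicontinuous $\Phi$, approximation from above gives the same quantity as a bound for the upper limit. Altogether,
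\[
\limsup_{\tau\to0}\int_{\Gamma'}\Phi(z,\nabla u',\nu)\,d\sigma\leq\int_\Gamma\psi\,d\sigma+(CM+1)\kappa .
\]
Taking $\kappa$ and then $\tau$ small proves the lemma.
\end{proof}

We need only two families of surfaces. Let $\rho$ be a periodic trigonometric polynomial with $-\Delta\rho=\rho$. For small $|t|$, let $S$ be the graph of the small solution $Y$ of
\begin{equation}\label{Y}
Y=te^{-Y}\rho(x),\qquad\text{so that}\qquad Y=t\rho-t^2\rho^2+\tfrac32t^3\rho^3+O(t^4).
\end{equation}
The functions $U_\lambda=y-\lambda te^{-y}\rho(x)$ may be used in \eqref{submean} with $F=e_n$. Differentiating \eqref{Y} gives $te^{-Y}\nabla\rho=(1+Y)\nabla Y$, and hence
\begin{equation}\label{gradU}
\nabla U_\lambda=\big(-\lambda(1+Y)\nabla Y,\ 1+\lambda Y\big)\quad\text{on }S .
\end{equation}
In particular,
\begin{equation}\label{q}
\nabla U_1=q\,\nu_S,\qquad q=(1+Y)\sqrt{1+|\nabla Y|^2}>0,\qquad [q]_S=1 .
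\end{equation}
The last identity is the divergence theorem applied above one period of $S$.

\begin{Lemma}[Planar cells]\label{lem:planar}
Let $\rho=\cos x_1$ and let $t>0$ be small.
\begin{itemize}
\item[(1)] The function $\log q$ is not identically zero, is $O(t)$, and satisfies $[q\log q]_S=0$.
\item[(2)] There is a continuous function $\theta$ on $S$, taking both signs, with the following property. Let $p>0$, and let $F$ be the unit vector in the $(x_1,y)$-plane at oriented angle $\alpha$ from $e_n$. Then there is $U=F\cdot z+V$ as in Lemma \ref{lem:R}(3) such that, on $S$, we have $|\nabla U|^p=q$ and the angle from $\nu_S$ to $\nabla U$ is $\alpha+(1-1/p)\theta$.
\end{itemize}
\end{Lemma}
\begin{proof}
Identify the $(x_1,y)$-plane with $\mathbb C$ through $\zeta=x_1+iy$, and put $\varphi(\zeta)=\zeta-ite^{i\zeta}$. Then $U_1=\operatorname{Im}\varphi$ and $\nabla U_1=i\overline{\varphi'}$. On $S$ we can write $\varphi'=1+te^{i\zeta}=qe^{i\theta}$ with $\theta$ small, and then $\nu_S=ie^{-i\theta}$. The function $\theta$ has the sign of $\sin x_1$, and $q>1$ at $x_1=0$. Along the curve, $d\varphi=q\,|d\zeta|$. Thus $[q\log q]_S$ is the real part of $\frac1{2\pi}\int\varphi'\log\varphi'\,d\zeta$ over a period. Moving the contour to $y=+\infty$ shows that this integral is zero.

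For (2), we have $F=ie^{i\alpha}$. Take
\[
U=\operatorname{Re}\Big(\overline F\Big(\zeta+\sum_{k\geq1}\binom{1/p}{k}\frac{t^ke^{ik\zeta}}{ik}\Big)\Big).
\]
The differentiated series converges uniformly on $S$, where
\[
\nabla U=F\,\overline{(\varphi')^{1/p}}=q^{1/p}e^{i(\alpha+\theta-\theta/p)}\nu_S. \qedhere
\]
\end{proof}

The next lemma is the only source of the restriction $n\geq3$ in our constructions.

\begin{Lemma}[Hexagonal cells]\label{lem:hex}
Let $n\geq3$ and $\rho=\sum_{j=1}^3\cos(\xi_j\cdot x)$, where $\xi_1,\xi_2,\xi_3\in\R^{n-1}$ are unit vectors with sum zero.
\begin{itemize}
\item[(1)] For every $p>0$,
\begin{equation}\label{cubic}
\big[|\nabla U_{1/p}|^p\big]_S=1-\frac{(p-1)(p-2)}{8p^2}\,t^3+O(t^4).
\end{equation}
\item[(2)] There are a small $t<0$ and a number $\beta>0$ such that $[q^{1+\beta}]_S<1$.
\end{itemize}
\end{Lemma}
\begin{proof}
We have $\langle\rho\rangle=0$ and $\langle\rho^2\rangle=\langle\rho^3\rangle=\frac32$. Integration by parts gives $\langle|\nabla\rho|^2\rangle=\frac32$ and $\langle\rho|\nabla\rho|^2\rangle=\frac34$. Put $Z=|\nabla Y|^2=t^2(1-4t\rho)|\nabla\rho|^2+O(t^4)$. Up to errors $O(t^4)$,
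\[
\langle Y\rangle=\tfrac32\big(-t^2+\tfrac32t^3\big),\quad \langle Y^2\rangle=\langle Z\rangle=\tfrac32(t^2-2t^3),\quad \langle Y^3\rangle=\tfrac32t^3,\quad\langle YZ\rangle=\tfrac34t^3 .
\]
By \eqref{gradU}, the quantity $I(t,p,\lambda)=[|\nabla U_\lambda|^p]_S$ is the mean of
\begin{multline*}
\big((1+\lambda Y)^2+\lambda^2(1+Y)^2Z\big)^{p/2}(1+Z)^{1/2}
=1+p\lambda Y+\binom p2\lambda^2Y^2+\binom p3\lambda^3Y^3\\
+\frac{1+p\lambda^2}2\,Z+\frac{p\lambda}2\big(1+2\lambda+(p-2)\lambda^2\big)YZ+O(t^4).
\end{multline*}
It follows that
\begin{equation}\label{I}
I(t,p,\lambda)=1+\tfrac34(1-p\lambda)^2t^2+\tfrac32\,c(p,\lambda)\,t^3+O(t^4),
\end{equation}
where
\[
c(p,\lambda)=\frac32p\lambda-1-p^2\lambda^2+\binom p3\lambda^3+\frac{p\lambda}4\big(1+2\lambda+(p-2)\lambda^2\big).
\]
Substitution gives
\[
c(p,1/p)=-\frac{(p-1)(p-2)}{12p^2},\qquad c(p,1)=\frac{(p-1)(2p^2-13p+12)}{12}.
\]
The first formula proves (1). Since $I$ is jointly smooth, the expansion \eqref{I} can be differentiated in $p$. The second formula then gives $\partial_pI(t,1,1)=t^3/8+O(t^4)$, which is negative for small $t<0$. As $I(t,1,1)=1$ by \eqref{q}, assertion (2) follows.
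\end{proof}

\subsection{Homogeneous integrands}

\begin{Theorem}\label{thm:zero}
Let $n\geq3$ and $p\in(0,\infty)\setminus\{1,2\}$. If $\Phi(F,\nu)=|F|^p$, then $\Phi^\flat\equiv0$.
\end{Theorem}
\begin{proof}
By Lemma \ref{lem:R}, $\Phi^\flat(F,\nu)=|F|^pw(\alpha)$, where $\alpha$ is the angle between $F$ and $\nu$, and $w:\R\to[0,1]$ is even, $2\pi$-periodic and upper semicontinuous. Inserting the cells of Lemma \ref{lem:planar}(2) into \eqref{submean} gives
\[
w(\alpha)\leq\big[q\,w\big(\alpha+(1-1/p)\theta\big)\big]_S .
\]
Let $\alpha$ be a maximum point of $w$. Since $q>0$ and $[q]_S=1$, the number $\alpha+(1-1/p)\theta$ is a maximum point at almost every point of $S$. The set of maximum points is closed, so this holds at every point of $S$. Because $p\neq1$ and $\theta$ takes both signs, the set of maximum points is also open. Hence $w$ is a constant $w_0$.

Now insert a hexagonal cell into \eqref{submean}. We obtain $w_0\leq w_0\,[|\nabla U_{1/p}|^p]_S$. By \eqref{cubic}, the last factor is less than $1$ for a small $t$ of the appropriate sign. Therefore $w_0=0$.
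\end{proof}

\begin{Theorem}\label{thm:gradient}
Let $n\geq3$ and $0<p\leq\infty$. The estimate \eqref{universal} holds for all bounded smooth domains $D\supset B_1(0)$ and all $u$ harmonic near $\overline D$ if and only if $p\in\{1,2,\infty\}$.

Moreover, let $p\notin\{1,2,\infty\}$, let $D$ be any bounded smooth domain, and let $u$ be harmonic near $\overline D$. Then there are diffeomorphisms $\Psi_k$ converging uniformly to the identity, and functions $u_k$ harmonic near the closure of $D_k=\Psi_k(D)$, such that
\[
\sup_{D_k}|u_k-u|\to0\qquad\text{and}\qquad\int_{\partial D_k}|\nabla u_k|^p\,d\sigma\to0 .
\]
\end{Theorem}
\begin{proof}
The second assertion is Lemma \ref{lem:realize}, with $K=\emptyset$ and $f=0$, combined with Theorem \ref{thm:zero}. For $D=B_2(0)$ and $u=x_1$ it disproves \eqref{universal}, since $|\nabla u_k(0)|\to1$.

For $p=\infty$, \eqref{universal} is the maximum principle. For $p=1$, let $E$ be the fundamental solution of $-\Delta$. The divergence theorem gives
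\[
\nabla u(0)=\int_{\partial D}\big((\nabla u\cdot\nabla E)\n-\partial_\n E\,\nabla u-\partial_\n u\,\nabla E\big)\,d\sigma,
\]
and $|\nabla E|\leq C(n)$ on $\partial D$. For $p=2$, use \eqref{rellich} with the Morawetz-type multiplier $X=z/\max(1,|z|)$. In $B_1(0)$ we have $T(F):DX=(n-2)|F|^2$, and outside it
\[
T(F):DX=|z|^{-1}\big((n-3)|F|^2+2(F\cdot z/|z|)^2\big)\geq0 .
\]
Since $|T(F)\n|=|F|^2$, we get $(n-2)\int_{B_1(0)}|\nabla u|^2\leq\int_{\partial D}|\nabla u|^2d\sigma$. The mean value inequality completes the proof.
\end{proof}

\subsection{The tracking integrand}
The integrand $|F-g\nu|^p$ of \eqref{Jp} is not homogeneous. We first use Theorem \ref{thm:zero} to restrict the growth of its relaxation. The choice of the maximum point in the following proof is a version of the classical device of P\'olya peaks.

\begin{Lemma}\label{lem:growth}
Let $n\geq3$ and let $W$ be a relaxed integrand of polynomial growth. Then its order
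\[
\gamma=\inf\big\{r\geq0:\ W\leq C(1+|F|^r)\text{ for some }C\big\}
\]
is $0$, $1$ or $2$.
\end{Lemma}
\begin{proof}
Suppose not. For $0<\delta<\gamma$ put $\Phi_\delta=\delta+\max(|F|^{\gamma-\delta},|F|^{\gamma+\delta})$. By Lemma \ref{lem:R}(2) and Theorem \ref{thm:zero}, $\RR^k\Phi_\delta$ decreases to $0$ as $k\uparrow\infty$ and $\delta\downarrow0$. These functions are upper semicontinuous, so by compactness we can fix $k$ and $\delta$ with
\begin{equation}\label{half}
\RR^k\Phi_\delta\leq\tfrac12\qquad\text{on }\{|F|=1\}.
\end{equation}

For $\eta>0$ put $b(s)=s^{\gamma-\delta}+\eta s^{\gamma+\delta}$. The quotient $W/(1+b(|F|))$ tends to zero at infinity. It therefore attains its maximum $M_\eta>0$ at some $(F_0,\nu_0)$. Let $L=|F_0|$. If $b(L)\geq1/\delta$, then for all $(F,\nu)$,
\[
W(LF,\nu)\leq M_\eta\big(1+b(L|F|)\big)\leq M_\eta\, b(L)\,\Phi_\delta(F,\nu).
\]
The left side is a relaxed integrand. Applying $\RR^k$ and \eqref{half} yields $W(F_0,\nu_0)\leq\frac12M_\eta b(L)$, whereas $W(F_0,\nu_0)=M_\eta(1+b(L))$.

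Consequently $L^{\gamma-\delta}<1/\delta$. As $W$ is locally bounded, $M_\eta$ is bounded independently of $\eta$. Letting $\eta\to0$ gives $W\leq C(1+|F|^{\gamma-\delta})$, contrary to the definition of $\gamma$.
\end{proof}

\begin{Theorem}\label{thm:ray}
Let $n\geq3$ and $1\leq p<2$, or let $n=2$ and $p=1$. Let $g>0$ be a constant and $\Phi(F,\nu)=|F-g\nu|^p$. Then $\Phi^\flat(a\nu,\nu)=0$ for every $a\geq g$.
\end{Theorem}
\begin{proof}
By scaling we may take $g=1$. The function $\omega(s)=e^{-s}\Phi^\flat(e^s\nu,\nu)$, $s\in\R$, does not depend on $\nu$. It is nonnegative and upper semicontinuous, and $\omega(0)=0$. Using $U=e^sU_1$ in \eqref{submean}, we find from \eqref{q} that both families of cells satisfy
\begin{equation}\label{walk}
\omega(s)\leq[q\,\omega(s+\log q)]_S .
\end{equation}

First, $\omega$ is convex. Otherwise there are a compact interval and an affine function $l$ such that $\omega-l$ vanishes at the endpoints and has a positive maximum on the interval. Let $s$ be the largest maximum point. Take a planar cell with $t$ so small that $s+\log q$ stays in the interval. By Lemma \ref{lem:planar}(1), inequality \eqref{walk} holds for $\omega-l$ as well, so $s+\log q$ is a maximum point almost everywhere on $S$. This is impossible, since $\log q>0$ on a nonempty open set.

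Secondly, $\omega$ is bounded on $[0,\infty)$. For $p=1$ this follows from $\Phi^\flat\leq\Phi$. Let $n\geq3$ and $p<2$. The order of $\Phi^\flat$ is at most $p$, hence at most $1$ by Lemma \ref{lem:growth}. Take the cell and the exponent $\beta$ of Lemma \ref{lem:hex}(2), and put $s_0=\max|\log q|$. Then $\omega(s)\leq Ce^{\beta s/2}$ for $s\geq0$. For $\eta>0$, the function $\omega_\eta(s)=\omega(s)-\eta e^{\beta s}$ thus attains its maximum over $[0,\infty)$. From \eqref{walk} and $[q^{1+\beta}]_S<1$ we get
\[
\omega_\eta(s)<[q\,\omega_\eta(s+\log q)]_S ,
\]
so no $s\geq s_0$ is a maximum point. Letting $\eta\to0$ gives $\omega\leq\max_{[0,s_0]}\omega$ on $[0,\infty)$.

A bounded convex function on $[0,\infty)$ is nonincreasing. Hence $0\leq\omega(s)\leq\omega(0)=0$ for $s\geq0$.
\end{proof}

\section{Well-posedness}

\subsection{Limits of minimizing sequences}
We can now prove the main result.

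\begin{Theorem}\label{thm:limits}
Let $1\leq p<\infty$. Call an admissible domain $\Omega$ attainable if there are admissible pairs $(\Omega_k,u_k)$ with $\Omega_k\to\Omega$ and $\J_p(\Omega_k,u_k)\to0$.
\begin{itemize}
\item[(1)] If $n\geq3$ and $p<2$, or if $n=2$ and $p=1$, then $\Omega$ is attainable if and only if $a\geq g$ on $\Gamma$.
\item[(2)] If $n\geq3$ and $p\geq2$, or if $n=2$ and $p>1$, then $\Omega$ is attainable if and only if $a=g$ on $\Gamma$.
\end{itemize}
\end{Theorem}
\begin{proof}
Let $d$ be the signed distance to $\Gamma$, positive outside. For small $|\tau|$ put $\Omega^\tau=\{d<\tau\}\setminus K$ and $\Gamma^\tau=\{d=\tau\}$.

\emph{Step 1: sufficiency.} In case (2) take the constant sequence $(\Omega,v)$. In case (1) put $\Phi(z,F,\nu)=|F-g(z)\nu|^p$. On $\Gamma$ we have $\nabla v=a\nu$, so $\Phi^\flat(z,\nabla v,\nu)=0$ there by Theorem \ref{thm:ray}. By upper semicontinuity,
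\[
\int_{\Gamma^{-1/k}}\Phi^\flat(z,\nabla v,\nu)\,d\sigma\to0 .
\]
The pairs $(\Omega^{-1/k},v)$ are extendable. Lemma \ref{lem:realize} therefore gives admissible pairs with
\[
\Omega_k\to\Omega,\qquad\sup_{\Gamma_k}|u_k|\to0,\qquad\int_{\Gamma_k}|\rr_k|^p\,d\sigma\to0 .
\]
By Lemma \ref{lem:area}, $|\Gamma_k|\leq C+C|\Gamma_k|\sup_{\Gamma_k}|u_k|^p$. So the areas are bounded, and $\J_p(\Omega_k,u_k)\to0$.

\emph{Step 2: every attainable domain is a subsolution.} From now on let $\Omega_k\to\Omega$ and $\J_p(\Omega_k,u_k)\to0$. Denote the surface measures of $\Gamma_k$ and $\Gamma$ by $\sigma_k$ and $\sigma$. Apply Lemma \ref{lem:area} with $\Omega_0=\Omega^\tau$, $\tau>0$. The areas $|\Gamma_k|$ are bounded, so the last integral in \eqref{green} tends to zero. Comparison with \eqref{green} for $(\Omega,v)$ gives
\[
\int g\psi\,d\sigma_k\to\int a\psi\,d\sigma
\]
for all $\psi$ allowed in that lemma. As $\tau$ varies, the traces of these $\psi$ are dense in $C(\Gamma)$. To see this, transport a smooth function from $\Gamma$ to $\Gamma^\tau$ along the normals and use it as boundary datum. The gradients of the resulting $\psi$ are bounded uniformly in $\tau$ by the Schauder estimates, so their traces on $\Gamma$ converge to the given function. Since every weak limit of $\sigma_k$ is supported on $\Gamma$, we conclude that
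\begin{equation}\label{measures}
\sigma_k\rightharpoonup(a/g)\,\sigma,\qquad \n\,\sigma_k\rightharpoonup\n\,\sigma .
\end{equation}
The second limit follows from the divergence theorem. Together they give $a/g\geq1$.

Next take for $\psi$ the Green function of $\Omega^\tau$ with pole $z\in\Omega$. This adds the term $u_k(z)$ to the left side of \eqref{green}. By \eqref{measures}, $u_k\to v$ locally uniformly in $\Omega$. The same holds for the gradients, since $u_k-v$ is harmonic.

\emph{Step 3: necessity for $p\geq2$.} By the area bound, $\J_2(\Omega_k,u_k)\to0$. Fix a small $\tau>0$, and put $G_k=\Omega_k\cap\{d>-\tau\}$ and $G=\Omega\cap\{d>-\tau\}$. Integrating $\dv(u_k\nabla u_k)$ and $\dv(u_k^2z)$, we find
\[
\int_{G_k}|\nabla u_k|^2=\int_{G_k}fu_k+\int_{\partial G_k}u_k\partial_\n u_k\,d\sigma,\qquad
\int_{G_k}u_k^2\leq C\int_{G_k}|\nabla u_k|^2+C\int_{\partial G_k}u_k^2\,d\sigma .
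\]
The integrals over $\Gamma_k$ tend to zero, and those over $\Gamma^{-\tau}$ converge to the corresponding integrals for $v$. Hence $\|u_k\|_{H^1(G_k)}$ is bounded. With the local convergence this gives $\int_{G_k}fu_k\to\int_Gfv$, and then $\int_{G_k}|\nabla u_k|^2\to\int_G|\nabla v|^2$. Thus $1_{G_k}\nabla u_k\to1_G\nabla v$ strongly in $L^2$.

We may now pass to the limit in \eqref{rellich}, for smooth $X$ supported in $\{|d|<\tau\}$. On $\Gamma_k$ we have $T(\nabla u_k)\n=-g^2\n+O(|\rr_k|+|\rr_k|^2)$, and on $\Gamma$ we have $T(\nabla v)\n=-a^2\n$. Using \eqref{measures}, we obtain
\[
\int_\Gamma a^2X\cdot\n\,d\sigma=\lim_k\int_{\Gamma_k}g^2X\cdot\n\,d\sigma=\int_\Gamma g^2X\cdot\n\,d\sigma .
\]
Since $X$ is arbitrary, $a=g$.

\emph{Step 4: necessity for $n=2$ and $p>1$.} Fix $z_0\in\Gamma$. Choose a smooth $u_0$ with $-\Delta u_0=f$ on a large disc and $\nabla u_0(z_0)=0$. Let $\varphi_k$ and $\varphi$ be the Riemann maps from the unit disc onto $D_k=\Omega_k\cup K$ and $D$, sending $0$ to a fixed point of $K$ with positive derivative. They are smooth up to the boundary, with nonvanishing derivatives. Rad\'o's theorem \cite[Theorem 2.11]{Po} states that Riemann maps so normalized converge uniformly on the closed disc when the Jordan curves have uniformly convergent parametrizations. Hence $\varphi_k\to\varphi$ uniformly.

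Fix $r<1$ so that $\varphi(\{r\leq|\zeta|\leq1\})$ does not meet $K$. For large $k$, the functions
\[
s_k=|\nabla(u_k-u_0)\circ\varphi_k|^p\,|\varphi_k'|
\]
are continuous on this closed annulus. They are subharmonic inside it, being products of positive powers of moduli of holomorphic functions. They converge locally uniformly in $\{r\leq|\zeta|<1\}$ to $s=|\nabla(v-u_0)\circ\varphi|^p|\varphi'|$.

On the unit circle, $\varphi_k$ carries the measure $s_k|d\zeta|$ to $|\rr_k-g\n-\nabla u_0|^p\sigma_k$. By \eqref{measures} and Minkowski's inequality, the masses are bounded and every weak limit of $s_k|d\zeta|$ is at most $b\,|d\zeta|$, where
\[
b=\big((g+|\nabla u_0|)^p\,a/g\big)\circ\varphi\;|\varphi'| .
\]
Bound $s_k$ by its Poisson integral in the annulus and pass to the limit. We find that $s$ lies below the harmonic function with the continuous boundary values $s$ on the inner circle and $b$ on the outer one. So $s\leq b$ on the unit circle. At $\varphi^{-1}(z_0)$ this reads $a^p\leq g^{p-1}a$. Since $p>1$, we get $a(z_0)\leq g(z_0)$, and Step 2 gives equality.
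\end{proof}

\subsection{Coercivity for $p=2$}
Let $\Omega^*$ be an admissible solution of $(\mathbf P)$, with free boundary $\Gamma^*$. Let $U$ be a smooth extension of its state across $\Gamma^*$. In this subsection $d$ is the signed distance to $\Gamma^*$, positive outside, $N=\nabla d$, and $\mathcal H=\Delta d|_{\Gamma^*}$ is the additive curvature. We assume the condition of \cite{EH1,GL}:
\begin{equation}\label{A}
A=\mathcal H+(\partial_\n g-f)/g\geq0\qquad\text{on }\Gamma^* .
\end{equation}
It holds, for instance, if $f=0$, $g$ is constant and $\Gamma^*$ is convex. We extend $A$ as a constant along the normals. In the proof below the Rellich identity plays the part that the first variation plays in Allard's tilt estimate \cite{Al}.

\begin{Theorem}\label{thm:coercive}
Let $n\geq2$ and assume \eqref{A}. There are $\delta,C>0$ such that every admissible pair with $\Gamma\subset\{|d|<\delta\}$ satisfies
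\[
\int_\Gamma\big(d^2+|\n-N|^2\big)\,d\sigma+\|u-U\|^2_{H^1(\Omega)}\leq C\,\J_2(\Omega,u).
\]
\end{Theorem}
\begin{proof}
Fix $\delta_0>0$ such that the tube $\{|d|\leq2\delta_0\}$ does not meet $K$, and such that in this tube $d$ is smooth, $|d\Delta d|\leq\frac12$, and $|U|$ is comparable to $|d|$. Let $X$ be a smooth field supported in the tube, with $X=N$ for $|d|\leq\delta_0$. We take $\delta<\delta_0$. The constants below depend neither on $\delta$ nor on the pair. By connectedness, $\{d\leq-\delta\}\subset D\subset\{d<\delta\}$. Put $\phi=u-U$ and
\[
\J=\J_2(\Omega,u),\quad H=\int_\Gamma d^2d\sigma,\quad \Theta=\int_\Gamma|\n-N|^2d\sigma,\quad Q=H+\Theta,\quad E=\|\phi\|_{H^1(\Omega)}^2 .
\]
We have $\phi=0$ on $\Sigma$ and $|\Delta\phi|\leq Cd_+$, where $d_\pm=\max(\pm d,0)$. Since $\dv(d_+^2X)\geq d_+$ in $\Omega$, we have $\int_\Omega d_+\leq H$, and so
\begin{equation}\label{source}
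\|\Delta\phi\|^2_{L^2(\Omega)}\leq C\delta H .
\end{equation}

To begin with, we bound $Q$ by $\J$ and $E$. On $\Gamma$ we have $\nabla\phi=g(N-\n)+\rr+O(|d|)$. With $c=\n\cdot N$,
\[
N\cdot T(N-\n)\n=2(1-c)c+2(1-c)^2=|\n-N|^2 .
\]
Therefore $N\cdot T(\nabla\phi)\n\geq\frac12g^2|\n-N|^2-C(|\rr|^2+d^2)$. The identity \eqref{rellich} for $\phi$, together with \eqref{source}, gives
\[
\Theta\leq C(\J+H+E).
\]
Next we use $1=\n\cdot N+\frac12|\n-N|^2$ and $|U^2-\phi^2|\leq\frac12U^2+3u^2$ to obtain
\[
\frac12\int_\Gamma U^2d\sigma\leq\int_\Gamma\phi^2N\cdot\n\,d\sigma+3\J+C\delta^2\Theta .
\]
The integral on the right equals $\int_\Omega\dv(\phi^2X)\leq CE$. Hence $H\leq C(\J+E+\delta^2\Theta)$, and for small $\delta$,
\begin{equation}\label{QE}
Q\leq C(\J+E).
\end{equation}

Secondly, we bound $E$. On $\Gamma^*$ we have $U=0$, $\nabla U=-gN$ and $\nabla^2U\,N\cdot N=\mathcal Hg-f$. Taylor expansion along the normals gives $U=-gd+O(d^2)$ and
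\[
-g-\nabla U\cdot N=-gA\,d+O(d^2)=AU+O(d^2).
\]
Also $\nabla U\cdot(\n-N)=\frac g2|\n-N|^2+O(|d|\,|\n-N|)$. As $\partial_\n\phi=\rr\cdot\n-g-\nabla U\cdot\n$, it follows that
\begin{equation}\label{robin}
\partial_\n\phi+A\phi=\rr\cdot\n+Au+O\big(d^2+|\n-N|^2\big)\qquad\text{on }\Gamma .
\end{equation}
Multiply \eqref{robin} by $\phi$ and use Green's formula. Since $A\geq0$, $|\phi|\leq|u|+C|d|$ on $\Gamma$ and $|\n-N|\leq2$, we find with \eqref{source} that
\[
\int_\Omega|\nabla\phi|^2\leq C\big(\J+\sqrt{\J Q}+\delta Q+\sqrt{\delta QE}\big).
\]
On the fixed domain $\Omega^*\cap\{d<-\delta_0\}$, Poincar\'e's inequality applies to $\phi$. On the rest of $\Omega$ we have $\dv(d\,X)\geq\frac12$. Integrating $\dv(\phi^2d\,X)$ over $\Omega$ and using Young's inequality therefore gives
\[
\int_\Omega\phi^2\leq C\int_\Omega|\nabla\phi|^2+C\delta\int_\Gamma\phi^2d\sigma\leq C\int_\Omega|\nabla\phi|^2+C\delta(\J+H).
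\]
The last two estimates and \eqref{QE} yield
\[
Q+E\leq C\Big(\J+\sqrt{\J(Q+E)}+\sqrt\delta\,(Q+E)\Big).
\]
For small $\delta$ this implies $Q+E\leq C\J$.
\end{proof}

If $\Gamma$ is the normal graph of a function $\eta$ over $\Gamma^*$, the boundary integral in Theorem \ref{thm:coercive} is comparable to $\|\eta\|^2_{H^1(\Gamma^*)}$, with constants depending on a Lipschitz bound for $\eta$. The choice $u=u_N$ then gives $\widehat J(\Omega)\gtrsim\|\eta\|^2_{H^1(\Gamma^*)}$, without any computation of a shape Hessian.

\begin{Corollary}\label{cor:wp}
Let $n\geq3$ and $1\leq p<\infty$, assume \eqref{A}, and let $\delta>0$ be sufficiently small. The following statements are equivalent:
\begin{itemize}
\item[(1)] Every sequence of admissible pairs with $\Gamma_k\subset\{|d|<\delta\}$ and $\J_p(\Omega_k,u_k)\to0$ satisfies $|\Omega_k\triangle\Omega^*|\to0$.
\item[(2)] $p\geq2$.
\end{itemize}
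\end{Corollary}
\begin{proof}
Let $p\geq2$. By Lemma \ref{lem:area} the areas are bounded, so $\J_2(\Omega_k,u_k)\to0$. Apply the divergence theorem to $d_+X$ in $D_k$ and to $d_-X$ in its complement, with $X$ as in the last proof. This gives $|\Omega_k\triangle\Omega^*|\leq2\int_{\Gamma_k}|d|\,d\sigma$, which tends to zero by Theorem \ref{thm:coercive}.

Let $p<2$. Since $A\geq0$, there is a smooth harmonic function $\psi$ in $\Omega^*$ with $\psi=0$ on $\Sigma$ and $\partial_\n\psi+A\psi=1$ on $\Gamma^*$. Let $\Omega_t$ have the free boundary $\{z-t(\psi/g)(z)N(z):z\in\Gamma^*\}$, and let $v_t$ be its Dirichlet state. Extend $\psi$ smoothly. The function $v_t-U+t\psi$ vanishes on $\Sigma$, its trace on the free boundary is $O(t^2)$ in $C^2$, and its Laplacian is $O(t^2)$. It is therefore $O(t^2)$ in $C^1(\overline\Omega_t)$. Now \eqref{robin}, with $u=v_t$ and $\rr\cdot\n=g-a$, gives $a-g=t+O(t^2)$. For a small $t>0$, $\Omega_t$ is thus a subsolution different from $\Omega^*$ whose free boundary lies in the tube. It is attainable by Theorem \ref{thm:limits}, so (1) fails.
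\end{proof}

\section{Motivations and discussions}

The analysis of \cite{GL} varies the number of derivatives in the tracking norm. Lowering that number also produces false limits, in every dimension and for a much simpler reason. A corrugation multiplies the effective Neumann datum by an area factor, as is well known in homogenization \cite{CFP}. We record this for comparison.

\begin{Lemma}\label{lem:holder}
Let $n\geq2$ and let $\Omega$ be an admissible subsolution. There are admissible domains $\Omega_k\subset\Omega$ with $\Omega_k\to\Omega$, whose free boundaries are uniformly Lipschitz normal graphs over $\Gamma$, such that
\[
\|v\|_{C^{0,s}(\Gamma_k)}+\|\partial_\n v+g\|_{L^p(\Gamma_k)}\to0\qquad\text{for all }0<s<1,\ 1\leq p<\infty .
\]
\end{Lemma}
\begin{proof}
Put $b=(a^2/g^2-1)^{1/2}$. There are smooth, uniformly Lipschitz functions $\eta_k\geq0$ on $\Gamma$ with $\eta_k\to0$ uniformly and $|\nabla_\Gamma\eta_k|\to b$ in measure. Indeed, cover $\Gamma$ up to a null set by finitely many disjoint coordinate patches. On each of them use $\tau\chi(x)\Pi(x_1/\tau)$ with $\tau$ small. Here $\chi\geq0$ is a compactly supported smooth approximation of $b/|\nabla_\Gamma x_1|$, and $\Pi\geq0$ is a slightly smoothed sawtooth with slopes $\pm1$.

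Let $\Gamma_k=\{z-\eta_k(z)\n(z):z\in\Gamma\}$. On $\Gamma_k$ we have $\partial_\n v=-a(1+|\nabla_\Gamma\eta_k|^2)^{-1/2}+o(1)$, which is bounded and tends to $-g$ in measure. Finally, $v$ is Lipschitz on $\overline\Omega$ and $\sup_{\Gamma_k}|v|\to0$, so its $C^{0,s}(\Gamma_k)$ norm tends to zero.
\end{proof}

Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Admissible limits of sequences whose misfit tends to zero ($p<\infty$).}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Dirichlet and Neumann norms&$n=2$&$n\geq3$\\
\hline
$C^{0,s}\times L^p$, $s<1$&include all subsolutions&include all subsolutions\\
\hline
$W^{1,1}\times L^1$&the subsolutions&the subsolutions\\
\hline
$W^{1,p}\times L^p$, $1<p<2$&the solutions&the subsolutions\\
\hline
$W^{1,p}\times L^p$, $p\geq2$&the solutions&the solutions\\
\hline
\end{tabular}
\end{table}

The proof of Theorem \ref{thm:ray} has a simple interpretation. Repeated corrugation makes the logarithm of the flux density perform a random walk, which is stopped where the density is close to $g$. In space, Wolff's third order effect gives this walk a downward drift. Only a fraction of order $L^{-\beta}$ of the flux then reaches a large density $L$. That fraction would still cost $L^{p-1-\beta}$, and $\beta$ cannot reach $(n-2)/(n-1)$, by subharmonicity \cite{SW}. Boundaries that remain level sets of the state thus do not bring this argument near $p=2$. Theorem \ref{thm:zero} and Lemma \ref{lem:growth} close the gap: once the gradient may tilt away from the normal, the cost per unit flux falls from $L^{p-1}$ to $L^\varepsilon$ for every $\varepsilon>0$. The use of rare excursions to large gradients recalls the staircase laminates of \cite{AFS}.

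We end with the scope of the results. The positive statements hold for every state, and in particular for $J_1=J$ and $\widehat J$. In the sequences constructed for Theorem \ref{thm:limits}(1), both boundary conditions hold only in the limit. We do not determine the threshold when one of them is imposed exactly at every step, and it may be lower. The domains in these sequences are smooth, are diffeomorphic to the limit and have bounded perimeter, but we do not claim that they are star-shaped or uniformly Lipschitz.

\begin{thebibliography}{99}

\bibitem{AK} A.B. Aleksandrov and P.P. Kargaev, Hardy classes of functions harmonic in the half-space. St. Petersburg Math. J., 5(1994), 229--286.

\bibitem{Al} W.K. Allard, On the first variation of a varifold. Ann. of Math., 95(1972), 417--491.

\bibitem{AFS} K. Astala, D. Faraco and L. Sz\'ekelyhidi Jr., Convex integration and the $L^p$ theory of elliptic equations. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 7(2008), 1--50.

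\bibitem{BW} J. Bourgain and T. Wolff, A remark on gradients of harmonic functions in dimension $\geq3$. Colloq. Math., 60/61(1990), 253--260.

\bibitem{CFP} G.A. Chechkin, A. Friedman and A.L. Piatnitski, The boundary-value problem in domains with very rapidly oscillating boundary. J. Math. Anal. Appl., 231(1999), 213--234.

\bibitem{EH1} K. Eppler and H. Harbrecht, Tracking Neumann data for stationary free boundary problems. SIAM J. Control Optim., 48(2010), 2901--2916.

\bibitem{EH2} K. Eppler and H. Harbrecht, Tracking Dirichlet data in $L^2$ is an ill-posed problem. J. Optim. Theory Appl., 145(2010), 17--35.

\bibitem{EH3} K. Eppler and H. Harbrecht, On a Kohn-Vogelius like formulation of free boundary problems. Comput. Optim. Appl., 52(2012), 69--85.

\bibitem{GL} W. Gong and L. Liu, On the well-posedness of tracking Dirichlet data for Bernoulli free boundary problems. arXiv:2305.03060, 2023.

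\bibitem{KL} M. Keldysh and M. Lavrentiev, Sur la repr\'esentation conforme des domaines limit\'es par des courbes rectifiables. Ann. Sci. \'Ecole Norm. Sup., 54(1937), 1--38.

\bibitem{KS} R.V. Kohn and G. Strang, Optimal design and relaxation of variational problems, II. Comm. Pure Appl. Math., 39(1986), 139--182.

\bibitem{KW} D. Kriventsov and G.S. Weiss, Rectifiability, finite Hausdorff measure, and compactness for non-minimizing Bernoulli free boundaries. arXiv:2306.10131, 2023.

\bibitem{LP} E.S. Levitin and B.T. Polyak, Convergence of minimizing sequences in conditional extremum problems. Soviet Math. Dokl., 7(1966), 764--767.

\bibitem{LVV} J.L. Lewis, G.C. Verchota and A.L. Vogel, Wolff snowflakes. Pacific J. Math., 218(2005), 139--166.

\bibitem{Po} Ch. Pommerenke, Boundary Behaviour of Conformal Maps. Springer-Verlag, Berlin, 1992.

\bibitem{SW} E.M. Stein and G. Weiss, On the theory of harmonic functions of several variables, I. Acta Math., 103(1960), 25--62.

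\bibitem{W} T.H. Wolff, Counterexamples with harmonic gradients in $\R^3$, in {\it Essays on Fourier Analysis in Honor of Elias M. Stein}, Princeton Univ. Press, 321--384, 1995.

\end{thebibliography}
\end{document}
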